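Claude

*Autonomous unpublished manuscript*

Research Article

# Sharp long-horizon limits for the slope of the mean-variance frontier with linear performance-linked cash flow under an uncertain exit time

**Abstract:** This article studies how much the mean-variance frontier under an uncertain exit time can be steepened when the cash flow depends linearly on the investor's gains in the current and the previous $L$ periods. Returns are independent over time with constant mean and covariance, payments stop at exit, and risk is the probability-weighted average of the variances at the exit dates. Let $r$ be the gross risk-free return and $S$ the maximal one-period Sharpe ratio. For a time-invariant rule, and an exit time spread smoothly over a horizon tending to infinity, we determine the best factor by which the squared slope of the frontier can be multiplied. If $r\le 1$, which includes discounted surplus, the best rule and its factor are found for every $L$, and the logarithm of the factor is asymptotic to $2\sqrt{L\log(1+S^2)}$. If $1<r^2<1+S^2$, the supremum over all $L$ is finite and explicit, and its form changes at $r^3=1+S^2$. If $r^2\ge 1+S^2$, no improvement survives in the limit.

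## 1 Introduction

The cash flow of a fund often depends on its own investment record. A sponsor may match recent gains, and an insurer may credit gains and losses in instalments. An investor who knows the rule will adapt the portfolio to it, so the rule should be judged by the efficient frontier that it makes available. The frontier goes back to Markowitz [1]. Li and Ng [2] obtained it for the multi-period model, and Cui et al. [3] introduced the mean-field formulation. Yi et al. [4] applied this formulation to an uncertain exit time, and Cui et al. [5] added a liability. Yao et al. [6] treated an uncontrolled cash flow with an uncertain horizon.

Liu et al. [7] solved the model in which asset returns, liability and cash flow are correlated within each period. They motivate the correlation by funding that is awarded on the basis of past performance. In their model, however, the cash flow depends neither on earlier periods nor on the portfolio. This leaves open how far their frontier can be improved by funding of that kind.

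Related rules have been examined from other viewpoints. Dufresne [8] and Owadally and Haberman [9] studied how the amortization of gains and losses affects the variability of a pension fund and its contributions. Guillén et al. [10] valued a return smoothing contract. Getmansky et al. [11] showed how a moving average inflates the Sharpe ratio of reported one-period returns. In their setting, the largest factor for the squared ratio is $L+1$, reached by equal weights. Stochastic linear-quadratic problems with a given delay can be solved by Riccati-type recursions; see Ni et al. [12]. To our knowledge, the best rule for an investor who reoptimizes dynamically under an uncertain exit time has not been determined.

In this paper, we keep the criterion of [7], take the market moments to be constant, and measure a linear rule by the squared asymptotic slope $\Theta$ of its frontier. Write $R=1+S^2$. When the exit date is certain, no rule increases $\Theta$. When it is uncertain and $1\le r\le R$, a rule with memory $L$ multiplies $\Theta$ by at most $R^L$. For $r=1$ and a long uniform exit time, a rule that varies with the calendar comes within a factor $(L+1)^2$ of this bound.

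Our main result, Theorem 4, gives the exact limits for time-invariant rules when the exit law comes from a continuous positive density and the horizon tends to infinity. For $r=1$, the best factor is
$$\frac{4R}{S^4}\,e^{2Lx}\sinh^2x,\qquad\text{where } e^x\cosh^Lx=\sqrt R .$$
It grows faster than any power of $L$ but more slowly than any exponential. It is attained by paying out the investor's own gains in unequal instalments. For $r>1$, the factor stays bounded however long the memory is.

The proofs use some classical ideas. The link between control-dependent noise, signal-to-noise constraints and Hardy-space optimization is familiar in control theory [13,14], and $r^2=R$ is an instance of the uncertainty threshold of Athans et al. [15]. We also use Szegő's extremal argument and Schur's algorithm [16], the latter in the layer-stripping form of nonlinear Fourier analysis [17]. Our contribution is to reduce the design of the cash flow to an extremal problem for polynomials and to solve that problem.

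Section 2 sets up the model, and Section 3 separates the means from the fluctuations. The results are stated in Section 4 and evaluated on the data of [7] in Section 5. Section 6 concludes. The proofs are in the Appendix.

## 2 Multi-period mean-variance model with performance-linked cash flow

Let $(\mathcal F_t)_{t=0}^T$ be a filtration with $\mathcal F_0$ trivial. The risk-free gross return is a constant $r>0$. The excess return vector $D_t\in\mathbb R^n$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$, with mean $\mu\ne0$ and positive definite covariance matrix $\Sigma$. Put
$$S^2=\mu'\Sigma^{-1}\mu,\qquad R=1+S^2 .$$
In the notation of [7], $r=n_t$ and $R=1/(1-Z_t)$.

The basic cash flow $c_t$ and the liability $Q_t$ are square integrable and do not depend on the strategy. They may be correlated with each other and with the returns. A strategy is a sequence of square-integrable, $\mathcal F_t$-measurable vectors $v_t$, and $G_t=D_t'v_t$ is its excess gain in period $t$. Set $G_t=0$ for $t<0$.

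A *rule with memory $L$* is a deterministic real array $(a_{t,j})_{t\ge0,\,0\le j\le L}$. Starting from a constant $w_0$, wealth follows
$$w_{t+1}=rw_t+c_t+\sum_{j=0}^La_{t,j}G_{t-j}. \tag{1}$$
Thus the performance-linked cash flow is $(a_{t,0}-1)G_t+\sum_{j\ge1}a_{t,j}G_{t-j}$. The model of [7] is the *plain rule*, with $a_{t,0}=1$ and all other coefficients zero. A rule is *rolling* if $a_{t,j}=a_j$ for all $t$. We then identify it with the polynomial $A(z)=\sum_ja_jz^j$.

The exit time $T\wedge\kappa$ is independent of the market and equals $t$ with probability $p_t$, $1\le t\le T$. The investor leaves with the current surplus, and later payments of either sign are cancelled. As in [7], for a process $Y$ we write
$$\mathbb E^{(\kappa)}[Y]=\sum_{t=1}^Tp_t\mathbb E[Y_t],\qquad \mathrm{Var}^{(\kappa)}(Y)=\sum_{t=1}^Tp_t\mathrm{Var}(Y_t).$$
The second quantity does not include the dispersion of the means between exit dates. For a given rule and $\lambda>0$, the investor solves
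$$\min_v\ \mathrm{Var}^{(\kappa)}(w-Q)-\lambda\,\mathbb E^{(\kappa)}[w-Q]\quad\text{subject to (1)}. \tag{2}$$

Dividing all amounts at date $t$ by $\varrho^t$ replaces $r$ by $r/\varrho$. It preserves $S$ and the class of rolling rules with memory $L$. Hence $r=1$ covers the criterion applied to discounted surplus. The case $r<1$ covers surplus deflated by a deterministic geometric index that outgrows the risk-free asset, such as the expected liability in the examples of [7].

## 3 Mean-field formulation

The surplus is $w_t-Q_t=H_t+X_t$, where $H$ is the surplus under $v=0$ and
$$X_t=\sum_{s<t}K(t,s)G_s,\qquad K(t,s)=\sum_{j=0}^{\min(L,\,t-s-1)}a_{s+j,j}\,r^{t-s-1-j}. \tag{3}$$
We split each gain into its mean and its martingale increments:
$$m_j=\mathbb E[G_j],\qquad \delta_{j,s}=\mathbb E[G_j|\mathcal F_{s+1}]-\mathbb E[G_j|\mathcal F_s],\quad 0\le s\le j.$$
Let $\zeta_s=\sum_{t>s}p_tK(t,s)$. Increments with different $s$ are orthogonal, so
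$$\mathbb E^{(\kappa)}[X]=\sum_s\zeta_sm_s,\qquad
\mathrm{Var}^{(\kappa)}(X)=\sum_s\mathbb E\sum_{t>s}p_t\Big(\sum_{j=s}^{t-1}K(t,j)\delta_{j,s}\Big)^2. \tag{4}$$
Moreover, $\delta_{j,j}=(D_j-\mu)'v_j$ and $\mu'v_j=m_j+\sum_{s<j}\delta_{j,s}$. The inequality $(\mu'v)^2\le S^2v'\Sigma v$ therefore gives
$$S^2\,\mathbb E[\delta_{j,j}^2]\ \ge\ m_j^2+\sum_{s<j}\mathbb E[\delta_{j,s}^2], \tag{5}$$
with equality when $v_j$ is a random scalar multiple of $\Sigma^{-1}\mu$. Thus a position taken to offset an earlier shock creates a new shock of its own.

## 4 The optimal strategy and the optimal rule

For $s=T-1,\dots,0$, define recursively
$$\beta_s=\min_{\substack{g_s,\dots,g_{T-1}\in\mathbb R\\ g_s=1}}\Big\{\sum_{t>s}p_t\Big(\sum_{j=s}^{t-1}K(t,j)g_j\Big)^2+\frac1{S^2}\sum_{j>s}\beta_jg_j^2\Big\}. \tag{6}$$
The objective is a nonnegative quadratic function, so a minimizer $g^{(s)}$ exists. Lemma 1 in the Appendix shows that $\beta_s=0$ implies $\zeta_s=0$. With the convention $0/0=0$, put
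$$\theta_s=\zeta_s^2/\beta_s,\qquad \Theta=S^2\sum_{s=0}^{T-1}\theta_s .$$

**Theorem 1.** *For any rule with $\Theta>0$, there are constants $V_0\ge0$ and $E_0$ such that, for all $E\in\mathbb R$,*
$$\inf\{\mathrm{Var}^{(\kappa)}(w-Q):\ \mathbb E^{(\kappa)}[w-Q]=E\}=V_0+\frac{(E-E_0)^2}{\Theta}.$$
*If $c$ and $Q$ are deterministic, then $V_0=0$, $E_0=\sum_tp_tH_t$, and problem (2) is solved by*
$$v_t=\frac{\Sigma^{-1}\mu}{S^2}\Big(m_t+\sum_{s<t}g_t^{(s)}(D_s-\mu)'v_s\Big) \tag{7}$$
*with $m_t=\lambda S^2\zeta_t/(2\beta_t)$.*

**Remark 1.** A superscript $0$ will denote the plain rule. By Lemma 1,
$$\zeta_s^0=\sum_{t>s}p_tr^{t-s-1},\qquad \beta_s^0=\sum_{t>s}p_t(r^2/R)^{t-s-1}. \tag{8}$$
These are the coefficients $\zeta_{s+1}$ and $\beta_{s+1}$ of [7]. For deterministic $c$ and $Q$, a rule divides the variance at every target mean by $\Theta/\Theta^0$. In general the vertex $(V_0,E_0)$ may also move, and $\Theta/\Theta^0$ is the limiting variance reduction factor as $E\to\infty$.

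We first allow rules that vary with time. For $r=1$, the *calendar rule* credits all pending gains once every $L+1$ periods. That is, $a_{t,j}=1$ for $0\le j\le L$ if $L+1$ divides $t+1$, and $a_{t,j}=0$ otherwise.

**Theorem 2.**

*(a) Every rule satisfies $\Theta\le\sum_tp_t(R^t-1)$. If the exit date is certain, then $\Theta\le\Theta^0$.*

*(b) If $1\le r\le R$, every rule with memory $L$ satisfies $\Theta\le R^L\Theta^0$, for every exit law.*

*(c) If $r=1$ and $p_t=1/T$, the calendar rule satisfies*
$$\lim_{T\to\infty}\frac{\Theta}{\Theta^0}=\frac{(R^{L+1}-1)^2}{(L+1)^2(R-1)^2R^L}\ \ge\ \frac{R^L}{(L+1)^2}.$$

For rolling rules, we consider exit laws of the form
$$p_t=\frac{f(t/T)}{\sum_{j=1}^Tf(j/T)},\qquad f:[0,1]\to(0,\infty)\text{ fixed and continuous}. \tag{9}$$
Below, $\int$ denotes the average over the unit circle $|z|=1$. For a real polynomial $A\neq0$, let
$$M(A)=\exp\int\log\big(|1-rz|^2+|A(z)|^2\big).$$
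As $\sigma$ runs over $(0,\infty)$, $M(\sigma A)$ increases strictly and continuously from $\max(1,r^2)$ to infinity. If $r^2<R$, there is therefore a unique $\sigma_A>0$ with $M(\sigma_AA)=R$. For the plain rule $A=1$,
$$\sigma_1^2=(R-1)(1-r^2/R),$$
because then $|1-rz|^2+\sigma_1^2=R\,|1-rz/R|^2$ on the circle, and $r<R$.

**Theorem 3.** *Fix a rolling rule $A\ne0$ and assume (9).*

*(a) If $r^2\ge R$, then $\limsup_{T\to\infty}\Theta/\Theta^0\le1$.*

*(b) If $r^2<R$, then, with $z_*=\min(1,1/r)$,*
$$\Gamma(A):=\lim_{T\to\infty}\frac\Theta{\Theta^0}=\frac{\sigma_A^2A(z_*)^2}{\sigma_1^2}.$$
*In particular, the limit does not depend on $f$.*

The best rolling rule thus maximizes $|A(z_*)|$ subject to $M(A)=R$. For $r\le1$ and $x\ge0$, define
$$\alpha(x)=(1+r)\sinh x,\qquad d(x)=\sqrt{\alpha(x)^2+(1-r)^2},\qquad b(x)=\frac{(1+r)\cosh x+d(x)}2 .$$

**Theorem 4.** *Let $\Gamma$ be the long-horizon factor of Theorem 3.*

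*(a) Let $0<r\le1$ and $L\ge1$, and let $x>0$ be the unique solution of $b(x)\cosh^Lx=\sqrt R$. Then*
$$\Gamma_L:=\max_{A\neq0,\ \deg A\le L}\Gamma(A)=\frac{\big(\alpha(x)\cosh Lx+d(x)\sinh Lx\big)^2}{(R-1)(1-r^2/R)} .$$
*The maximizers are exactly the nonzero multiples of $P_L$, where*
$$P_0=1+r,\qquad P_1=b(x)(1+z),\qquad P_{j+1}=(\cosh x)(1+z)P_j-zP_{j-1}. \tag{10}$$
*All $L+1$ coefficients of $P_L$ are positive. For $r=1$,*
$$\Gamma_L=\frac{4R}{S^4}e^{2Lx}\sinh^2x\ \sim\ \frac{4R\log R}{e^2S^4}\cdot\frac{\exp\big(2\sqrt{L\log R}\big)}{L}\qquad(L\to\infty). \tag{11}$$

*(b) Let $1<r^2<R$. The supremum of $\Gamma(A)$ over rolling rules of all finite memories is*
$$\Gamma_\infty=\begin{cases}\dfrac{R(r^2-1)^2}{(R-1)(r^4-R)},& r^2<R\le r^3,\\[3mm]
\dfrac{R(r^2-1)^2}{r(R-1)(R-r^2)}\Big(\dfrac R{r^3}\Big)^{\frac{r+1}{r-1}},& R\ge r^3.\end{cases} \tag{12}$$
*The supremum over rules with nonnegative coefficients is the same.*

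**Remark 2.** Multiplying $A$ by a nonzero constant only rescales the strategies. A nonnegative rule can therefore be normalized by $A(1/r)=1$. It then pays each gain or loss in instalments with the same total present value, until exit. The limits in Theorem 4 are thus reached, or approached, by deferral alone. Deferral helps because the investor observes a shock, and starts to offset it, before all of it reaches the account.

**Remark 3.** Theorems 1, 3 and 4 give a lower bound on risk. Let $c$ and $Q$ be deterministic, and fix a rolling rule with memory $L$. As $T\to\infty$ under (9), every strategy has at least $(1-o(1))/\Gamma_L$ times the minimal variance of the plain rule at the same mean, if $r\le1$. For $1<r^2<R$ the same holds with $\Gamma_\infty$ in place of $\Gamma_L$, and for $r^2\ge R$ with $1$.

## 5 Numerical example

We use the three-asset market of [7], where $Z_t=0.2145$ and so $R\approx1.2731$.

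**Example 1. Discounted surplus.** Take $r=1$. Table 1 compares the factors in Theorems 2 and 4.

**Table 1:** Long-horizon improvement factors for a uniform exit time

| Memory $L$ | Best rolling rule | Calendar rule | Bound $R^L$ for all rules |
|---|---|---|---|
| 1 | 1.12 | 1.01 | 1.27 |
| 4 | 1.55 | 1.12 | 2.63 |
| 9 | 2.46 | 1.58 | 8.78 |
| 19 | 5.40 | 5.25 | 98.2 |
| 39 | 19.2 | 167 | $1.23\times10^4$ |

For $L=4$ we have $x\approx0.10054$. By (10), the optimal five instalments are approximately
$$(0.375,\ 0.083,\ 0.084,\ 0.083,\ 0.375).$$
Most of each gain is paid at the two ends of the window. For deterministic $c$ and $Q$, this rule lowers the variance at a given mean by about $35\%$ in the long-horizon limit.

**Example 2. Nominal surplus.** Take $r=1.05$, as in [7]. Then $R>r^3\approx1.1576$, and (12) gives $\Gamma_\infty\approx13.5$. This is the exact long-horizon ceiling for rolling rules in that market.

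## 6 Conclusion

A linear performance-linked cash flow can steepen the frontier only if the exit time is uncertain. For rolling rules and long, smoothly spread exit times, we have found the exact limit of this effect, for each memory when $r\le1$ and over all memories when $r>1$. We have not determined the best rule of a prescribed memory when $1<r^2<R$, closed the polynomial gap between parts (b) and (c) of Theorem 2, or optimized the vertex of the frontier under a random liability. These are natural topics for further work.

## Appendix

The definitions of $\zeta_s,\beta_s,\theta_s$ and $\Theta$ make sense for any nonnegative weights $p_t$, and we use them in this generality. For a power series, $\|\cdot\|$ is the $\ell^2$ norm of its coefficients.

We use the Fejér–Riesz theorem [16] in the following form. An even trigonometric polynomial $W>0$ of degree at most $\ell$ equals $|B|^2$ on the circle, where $B$ is a real polynomial of degree at most $\ell$, with $B(0)>0$ and no zero in the closed unit disc. For any such $B$, the mean value property gives $B(0)^2=\exp\int\log W$.

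**Lemma 1.**

*(a) As a function of $p$, $\beta_s$ is nonnegative, positively homogeneous and superadditive, and hence nondecreasing.*

*(b) For every rule,*
$$\beta_s\ge\sum_{t>s}p_tK(t,s)^2R^{-(t-s-1)}. \tag{13}$$
*Consequently, $\beta_s=0$ implies $\zeta_s=0$, and*
$$\theta_s\le\sum_{t>s,\ K(t,s)\ne0}p_tR^{t-s-1}. \tag{14}$$

*(c) Equality holds in (13) for the plain rule.*

*Proof.* Part (a) follows by backward induction in (6), since the minimum of a sum is at least the sum of the minima.

For (b), assume (13) for all $j>s$ and insert it into (6). With $y_j=K(t,j)g_j$, the coefficient of $p_t$ becomes
$$\Big(K(t,s)+\sum_{s<j<t}y_j\Big)^2+\frac1{S^2}\sum_{s<j<t}R^{-(t-j-1)}y_j^2 .$$
By the Cauchy–Schwarz inequality, this is at least $K(t,s)^2$ divided by
$$1+S^2\sum_{s<j<t}R^{t-j-1}=R^{t-s-1}.$$
This proves (13). The two consequences follow by applying Cauchy–Schwarz to $\zeta_s$.

For (c), assume (8) for $j>s$ and take $g_j=-S^2(r/R)^{j-s}$ for $j>s$. With $k=t-s-1$, the inner sum in (6) equals $(r/R)^k$. The coefficient of $p_t$ is then
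$$(r^2/R)^k\Big(R^{-k}+S^2\sum_{i=1}^kR^{-i}\Big)=(r^2/R)^k .\qquad\square$$

### The Proof of Theorem 1

By (6) and scaling, every real vector $(g_s,\dots,g_{T-1})$ satisfies
$$\sum_{t>s}p_t\Big(\sum_{j=s}^{t-1}K(t,j)g_j\Big)^2\ge\beta_sg_s^2-\frac1{S^2}\sum_{j>s}\beta_jg_j^2,$$
with equality for multiples of $g^{(s)}$. Apply this to $g_j=\delta_{j,s}$, take expectations and sum over $s$. By (4) and (5),
$$\mathrm{Var}^{(\kappa)}(X)\ge\sum_j\beta_j\Big(\mathbb E[\delta_{j,j}^2]-\frac1{S^2}\sum_{s<j}\mathbb E[\delta_{j,s}^2]\Big)\ge\frac1{S^2}\sum_j\beta_jm_j^2 .$$
For any prescribed numbers $m_t$, strategy (7) is square integrable, with $\mathbb E[G_t]=m_t$ and $\delta_{j,s}=g_j^{(s)}\delta_{s,s}$. It makes both inequalities equalities. Minimizing over $m$ gives
$$\min_v\big\{\mathrm{Var}^{(\kappa)}(X)-\lambda\mathbb E^{(\kappa)}[X]\big\}=-\lambda^2\Theta/4, \tag{15}$$
attained at $m_t=\lambda S^2\zeta_t/(2\beta_t)$. This solves (2) when $H$ is deterministic.

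In general, put $\langle Y,Y'\rangle=\sum_tp_t\mathrm{Cov}(Y_t,Y'_t)$, and let $X^*$ attain (15) for $\lambda=2$. The attainable processes $X$ form a vector space. The first-order condition gives $\langle X^*,X\rangle=\mathbb E^{(\kappa)}[X]$ on this space, and $\langle X^*,X^*\rangle=\Theta$.

Each attainable $X$ is therefore $hX^*+Y$, with $h\in\mathbb R$ and $Y$ attainable, where $\mathbb E^{(\kappa)}[Y]=\langle X^*,Y\rangle=0$. The surplus then has mean $\mathbb E^{(\kappa)}[H]+h\Theta$ and variance
$$\mathrm{Var}^{(\kappa)}(H+Y)+2h\langle H,X^*\rangle+h^2\Theta .$$
Taking the infimum over $Y$ and completing the square gives the frontier, with $E_0=\mathbb E^{(\kappa)}[H]-\langle H,X^*\rangle$. If $H$ is deterministic, $Y=0$ is optimal and $V_0=0$. $\square$

### The Proof of Theorem 2

(a) Sum (14) over $s$. If $p_t=1$ for some $t$, then (8) gives $\Theta^0=R^t-1$.

(b) Set $p_t=0$ for $t>T$. By (3), there is a number $k_s$ such that $K(t,s)=k_sr^{t-s-L-1}$ for all $t>s+L$. Write $K_i=K(s+1+i,s)$. By (8) and (13),
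$$\zeta_s=\sum_{i<L}p_{s+1+i}K_i+k_s\zeta^0_{s+L},\qquad
\beta_s\ge\sum_{i<L}p_{s+1+i}K_i^2R^{-i}+k_s^2R^{-L}\beta^0_{s+L}.$$
Cauchy–Schwarz gives $\theta_s\le\sum_{i<L}R^ip_{s+1+i}+R^L\theta^0_{s+L}$. Hence
$$\sum_s\theta_s\le\sum_{i<L}R^i\sum_{t>i}p_t+R^L\sum_{s\ge L}\theta_s^0 .$$
Since $1\le r\le R$, we have $\zeta_i^0\ge\sum_{t>i}p_t$ and $\zeta_i^0\ge\beta_i^0$. Thus $\sum_{t>i}p_t\le\theta_i^0$, and the claim follows.

(c) Let $N=L+1$. By homogeneity, we may use the weights $p_t=1$. Under the calendar rule, $X_t=\sum_{s<N\lfloor t/N\rfloor}G_s$. By (15), $\Theta$ equals the value for the plain rule after each weight is moved from $t$ to $N\lfloor t/N\rfloor$, with the weight at $0$ discarded.

Let $j\in\{0,\dots,L\}$ be such that $N$ divides $s+1+j$. As $T-s\to\infty$, the two quantities in (8) for the moved weights are
$$T-s+O(1)\qquad\text{and}\qquad \frac{NR^{-j}}{1-R^{-N}}+o(1).$$
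For the original weights they are $T-s$ and $R/(R-1)+o(1)$. Terms with bounded $T-s$ are bounded, by (14). Each residue class of $s$ carries an asymptotic fraction $1/N$ of $\sum_s(T-s)^2$. Therefore
$$\frac\Theta{\Theta^0}\to\frac1N\sum_{j=0}^L\frac{R^j(1-R^{-N})}{N}\cdot\frac R{R-1}=\frac{(R^N-1)^2}{N^2(R-1)^2R^L}.$$
Finally, $(R^N-1)/(R-1)\ge R^L$. $\square$

### The Proof of Theorem 3

By homogeneity, we use the weights $p_t=f(t/T)$. Let $f_-=\min f$ and $f_+=\max f$. For a rolling rule, $K(t,s)=K_{t-s-1}$, where
$$K(z)=\sum_{j\ge0}K_jz^j=\frac{A(z)}{1-rz},\qquad K_j=A(1/r)\,r^j\quad(j\ge L).$$

*Step 1: reduction to single terms.* By (8),
$$\theta_s^0\ge\frac{\sum_{t>s} p_t^2r^{2(t-s-1)}}{\sum_{t>s} p_tr^{2(t-s-1)}}\ge f_- ,$$
so $\sum_s\theta_s^0\to\infty$. By (14), the terms $\theta_s$ and $\theta_s^0$ with bounded $T-s$ are bounded uniformly in $T$. It therefore suffices to prove both assertions for the ratio $\theta_s/\theta_s^0$, uniformly as $T-s\to\infty$. All limits involving $s$ below are taken in this sense.

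*Step 2: the means.* If $r\ge1$, then $\zeta_s=A(1/r)\zeta^0_s+O(1)$ and $\zeta_s^0\ge f_-(T-s)$. If $r<1$, then $\sum_j|K_j|<\infty$, and uniform continuity of $f$ gives $\zeta_s/p_{s+1}\to A(1)/(1-r)$; the same applies to $A=1$. In both cases,
$$\zeta_s/\zeta_s^0\to A(z_*). \tag{16}$$

*Step 3: the degenerate cases.* If $r\ge1$, then $\theta_s^0\to\infty$. Indeed, for $r^2<R$, $\beta^0_s$ is bounded and $\zeta_s^0\to\infty$. For $r^2\ge R$, formula (8) gives $\theta_s^0\ge f_-^2R^{T-s-1}/(f_+(T-s))$.

If $r\ge1$ and $A(1/r)=0$, then $\theta_s$ is bounded by (14). Hence $\theta_s/\theta^0_s\to0$, in agreement with (a) and (b).

If $r^2\ge R$ and $A(1/r)\ne0$, then $\beta_s^0\to\infty$, and (13) gives $\beta_s\ge A(1/r)^2\beta_s^0-O(1)$. Together with (16), this proves (a).

From now on, $r^2<R$, and either $r<1$ or $A(1/r)\ne0$. For each $\sigma>0$, the function $|1-rz|^2+\sigma^2|A|^2$ is then positive on the circle. Let $B_\sigma$ be its Fejér–Riesz factor, so that $B_\sigma(0)^2=M(\sigma A)$.

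*Step 4: constant weights.* Let $\gamma_N$ be the value of $\beta_s$ when the next $N$ weights equal $1$ and all later weights vanish:
$$\gamma_N=\min_{g_0=1}\Big\{\sum_{j=0}^{N-1}(Kg)_j^2+\frac1{S^2}\sum_{j=1}^{N-1}\gamma_{N-j}g_j^2\Big\}. \tag{17}$$
Here $Kg$ is a product of power series. By Lemma 1, $\gamma_N$ increases to a limit $\gamma_\infty>0$. We claim that $\gamma_\infty=\gamma_*:=S^2/\sigma_A^2$.

For the upper bound, take $\sigma=\sigma_A$, $\varphi=B_\sigma(0)/B_\sigma$ and $g=(1-rz)\varphi$. Then $g_0=1$ and $Kg=A\varphi$. Parseval's identity gives $\|g\|^2+\sigma^2\|Kg\|^2=R$, which is equivalent to
$$\|Kg\|^2+\frac{\gamma_*}{S^2}\big(\|g\|^2-1\big)=\gamma_* .$$
Using this $g$ in (17), we obtain $\gamma_N\le\gamma_*$ by induction.

For the lower bound, choose a minimizer of (17) for each $N$. Since $0<\gamma_\infty<\infty$, each fixed coordinate stays bounded as $N\to\infty$. A diagonal subsequence converges coordinatewise to some $g$ with $g_0=1$. Put $\sigma^2=S^2/\gamma_\infty$. Fatou's lemma in (17) gives
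$$\|g\|^2+\sigma^2\|Kg\|^2\le R .$$
The formal series $\varphi=g/(1-rz)$ has square-summable coefficients. This is clear if $r<1$. Otherwise, write $A=A(1/r)+(1-rz)U$ with a polynomial $U$, and note that $A(1/r)\varphi=Kg-Ug$. Since $\varphi(0)=1$,
$$R\ge\|(1-rz)\varphi\|^2+\sigma^2\|A\varphi\|^2=\|B_\sigma\varphi\|^2\ge B_\sigma(0)^2=M(\sigma A).$$
Thus $\sigma\le\sigma_A$, that is, $\gamma_\infty\ge\gamma_*$.

*Step 5: slowly varying weights.* Fix $N\le T-s$, and let $\omega$ be the modulus of continuity of $f$ at $N/T$. Monotonicity gives $\beta_s(p)\ge(p_{s+1}-\omega)\gamma_N$. Writing $f_+$ also for the constant weight sequence, superadditivity gives
$$\beta_s(p)\le\beta_s(f_+)-\beta_s(f_+-p)\le f_+\gamma_*-(f_+-p_{s+1}-\omega)\gamma_N .$$
Hence $|\beta_s-p_{s+1}\gamma_*|\le f_+(\gamma_*-\gamma_N)+\omega\gamma_*$. Letting $T-s\to\infty$ and then $N\to\infty$ yields $\beta_s/p_{s+1}\to S^2/\sigma_A^2$. The same argument applies to $A=1$, so $\beta_s^0/\beta_s\to\sigma_A^2/\sigma_1^2$. With (16), this proves (b). $\square$

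### The Proof of Theorem 4(a)

The definitions give
$$b+r/b=(1+r)\cosh x,\qquad b-r/b=d. \tag{18}$$
Also, $b(0)=1$ and $b$ increases strictly to infinity. Thus the number $x$ in the theorem exists and is unique.

*Step 1: Schur's algorithm.* Call real polynomials $(B,A)$ a *pair of order $\ell$* if

- $\deg A\le\ell$ and $\deg B\le\max(\ell,1)$;
- $B(0)>0$, and $B$ has no zero in the closed unit disc;
- $|B|^2-|A|^2=|1-rz|^2$ on the circle.

For such a pair, $B(0)^2=M(A)$ and $B(\pm1)>0$. By the maximum principle, $|A|\le|B|$ on the closed disc and $|A(0)|<B(0)$. If $\ell\ge1$, define $\xi$ by $\tanh\xi=A(0)/B(0)$, and put
$$B^-=B\cosh\xi-A\sinh\xi,\qquad A^-=(A\cosh\xi-B\sinh\xi)/z .$$
Then $(B^-,A^-)$ is a pair of order $\ell-1$. Indeed, the identity on the circle is preserved, $B^-(0)=B(0)/\cosh\xi$, and $B^-$ has no zero in the closed disc because $|A|\le|B|$. The function $A^-$ is a polynomial of degree at most $\ell-1$. If $\ell\ge2$, comparing coefficients of $z^\ell$ in the identity gives $B_0B_\ell=A_0A_\ell$, where subscripts denote coefficients. Hence $\deg B^-\le\ell-1$.

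The inverse step is
$$\begin{pmatrix}B\\A\end{pmatrix}=\begin{pmatrix}\cosh\xi&z\sinh\xi\\ \sinh\xi&z\cosh\xi\end{pmatrix}\begin{pmatrix}B^-\\A^-\end{pmatrix}. \tag{19}$$
For any real $\xi$, it maps pairs of order $\ell-1$ to pairs of order $\ell$, since $|zA^-|\le|B^-|$ on the closed disc. It multiplies $B(0)$ by $\cosh\xi$ and $B(1)+A(1)$ by $e^\xi$.

In a pair of order $0$, we have $A=\pm\alpha(x_0)$ for some $x_0\ge0$. Evaluating the identity at $z=\pm1$ and using (18) gives $B=b(x_0)-rz/b(x_0)$. Conversely, these formulas define a pair for every $x_0>0$.

*Step 2: the extremal problem.* If $A(1)=0$, then $\Gamma(A)=0$. Otherwise, rescale $A$ so that $M(A)=R$ and $A(1)>0$. Then $\Gamma(A)=A(1)^2/\sigma_1^2$, and the Fejér–Riesz theorem gives a pair $(B,A)$ of order $L$.

Let $F=B(1)+A(1)>0$. Since $B(1)^2-A(1)^2=(1-r)^2$,
$$A(1)=\tfrac12\big(F-(1-r)^2/F\big),$$
which is strictly increasing in $F$. Put $y=\log b$ and $u=\log(d+\alpha)$. Applying Step 1 $L$ times gives parameters $\xi_1,\dots,\xi_L$ and $x_0$, with $x_0>0$ if $r=1$, such that
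$$\tfrac12\log R=y(x_0)+\sum_{j=1}^L\log\cosh\xi_j,\qquad \log F\le u(x_0)+\sum_{j=1}^L\xi_j . \tag{20}$$
The inequality is strict if the final constant $\pm\alpha(x_0)$ is negative, and is an equality otherwise.

For $t>0$, differentiation gives
$$u'(t)=\frac{(1+r)\cosh t}{d(t)}>0,\qquad y'(t)=\frac{(1+r)\sinh t}{d(t)}=u'(t)\tanh t .$$
Thus $t\mapsto y(t)-u(t)\tanh x$ has its unique minimum at $t=x$. So does $t\mapsto\log\cosh t-t\tanh x$ on $\mathbb R$. Add these $L+1$ inequalities, and use (20) and $\frac12\log R=y(x)+L\log\cosh x$. We obtain
$$\log F\le u(x)+Lx .$$
Equality holds exactly when every $\xi_j$ equals $x$ and the final pair is $(b(x)-rz/b(x),\ \alpha(x))$.

By (19), these parameters produce a pair of order $L$ with $B(0)^2=R$, and they determine it uniquely. At $z=1$ they give $A(1)=\alpha(x)\cosh Lx+d(x)\sinh Lx$. This proves the formula for $\Gamma_L$ and uniqueness up to a multiple.

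*Step 3: the optimal rule.* Write $h=\cosh x$ and $b=b(x)$. By (18), the first two polynomials $A$ in this construction are $(1+r)\sinh x$ and $b(1+z)\sinh x$. The matrix in (19) has trace $h(1+z)$ and determinant $z$. The Cayley–Hamilton theorem therefore shows that the extremal polynomial is $P_L\sinh x$.

From (10) and (18),
$$\sum_{j\ge0}P_jw^j=\frac{1+r-\frac rb(1+z)w}{1-h(1+z)w+zw^2}
=\frac1{1-Y}\left[\frac{r/b}{1-w}+\frac{r/b}{1-zw}+\frac{1+r-2r/b}{(1-w)(1-zw)}\right],$$
where
$$Y=\frac{(h-1)(1+z)w}{(1-w)(1-zw)} .$$
Since $b>1$ and $r\le1$, we have $1+r-2r/b>0$. All the series on the right have nonnegative coefficients. The last term in the bracket contains $z^iw^L$ with a positive coefficient for each $0\le i\le L$. Hence all coefficients of $P_L$ are positive.

*Step 4: the case $r=1$.* Now $\alpha=d=2\sinh x$, $b=e^x$ and $\sigma_1^2=S^4/R$, which gives the equality in (11). The equation $x+L\log\cosh x=\frac12\log R$ implies $x=O(L^{-1/2})$, and hence $Lx^2+2x=\log R+O(1/L)$. Therefore $(Lx+1)^2=L\log R+O(1)$, so
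$$Lx=\sqrt{L\log R}-1+o(1),\qquad \sinh^2x\sim\frac{\log R}{L}.$$
This proves (11). $\square$

### The Proof of Theorem 4(b)

Put $a=1/r$ and $\Lambda=R/r^2>1$. On the circle, $|1-rz|=|r-z|$. For a rule scaled so that $M(A)=R$, the function $k=A/(r-z)$ is analytic on the closed disc, and
$$\int\log(1+|k|^2)=\log\Lambda,\qquad \Gamma(A)=\frac{(r-a)^2k(a)^2}{\sigma_1^2}. \tag{21}$$

*Step 1: the upper bound.* For $a<\eta\le1$, define
$$k_\eta(z)=\frac{C_\eta}{1-\eta z},\qquad C_\eta=\sqrt{\frac{(\eta-a)(1-a\eta)}a}.$$
On the circle, $|1-\eta z|^2+C_\eta^2=(\eta/a)|1-az|^2$. Let $\Pi(z)=(1-a^2)/|1-az|^2$ be the Poisson kernel at $a$. Then
$$\int\log(1+|k_\eta|^2)=\log\frac\eta a,\qquad \frac{|k_\eta|^2}{1+|k_\eta|^2}=\frac{\Pi}{\nu_\eta},\qquad \nu_\eta=\frac{\eta(1-a^2)}{(\eta-a)(1-a\eta)} .$$
Convexity of $t\mapsto\log(1+e^t)$ gives, almost everywhere on the circle,
$$\log(1+|k|^2)\ge\log(1+|k_\eta|^2)+\frac\Pi{\nu_\eta}\big(\log|k|^2-\log|k_\eta|^2\big).$$
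Subharmonicity gives $\int\Pi\log|k|^2\ge\log k(a)^2$. For $k_\eta$ this is an equality, since $\int\Pi\log|1-\eta z|=\log(1-\eta a)$, including at $\eta=1$. Integrating, we find
$$k(a)^2\le k_\eta(a)^2\Big(\frac{a\Lambda}\eta\Big)^{\nu_\eta},\qquad k_\eta(a)^2=\frac{\eta-a}{a(1-a\eta)} .$$
The choice $\eta=\min(1,a\Lambda)$ yields
$$k(a)^2\le\Psi:=\begin{cases}\dfrac{\Lambda-1}{1-\Lambda/r^2},&\Lambda\le r,\\[2mm] r\,(\Lambda/r)^{(r+1)/(r-1)},&\Lambda\ge r.\end{cases}$$
Substitution into (21) shows that $\Gamma(A)$ is at most the expression in (12).

*Step 2: sharpness.* Let $a<\eta<1$ with $\eta\le a\Lambda$, and let $0<q<1$. Put $\chi=\log(a\Lambda/\eta)\ge0$ and
$$k(z)=k_\eta(z)\exp\Big(\frac\chi2\cdot\frac{1+qz}{1-qz}\Big).$$
On the circle, the real part of $(1+qz)/(1-qz)$ is positive and has average $1$. Hence
$$\int\log(1+|k|^2)\le\log\frac\eta a+\chi=\log\Lambda,\qquad k(a)^2=k_\eta(a)^2\exp\Big(\chi\,\frac{1+qa}{1-qa}\Big).$$
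If $\Lambda<r$, the choice $\eta=a\Lambda$ gives $k(a)^2=\Psi$. If $\Lambda\ge r$, then $k(a)^2\to\Psi$ as $\eta,q\uparrow1$.

It remains to pass to polynomials. The function $(r-z)k(z)$ is analytic in a neighbourhood of the closed disc. Its Taylor coefficients are nonnegative, because this holds for the exponential factor and for
$$\frac{r-z}{1-\eta z}=r+\frac{(r\eta-1)z}{1-\eta z}.$$
Fix $0<\varepsilon<1$, and let $A^{[L]}$ be the Taylor polynomial of degree $L$ of $(1-\varepsilon)(r-z)k(z)$. These polynomials converge uniformly on the closed disc, and $|1-rz|\ge r-1>0$ on the circle. Therefore $M(A^{[L]})<R$ for large $L$, so $\sigma_{A^{[L]}}>1$. By Theorem 3,
$$\liminf_{L\to\infty}\Gamma(A^{[L]})\ge(1-\varepsilon)^2\frac{(r-a)^2k(a)^2}{\sigma_1^2}.$$
Letting $\varepsilon\to0$ and $k(a)^2\to\Psi$ shows that (12) is approached by rules with nonnegative coefficients. $\square$
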